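\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\K{\mathcal{K}}
\def\E{\mathcal{E}}
\def\Ex{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\co}{co}

\begin{document}
\title{On the duality gap of affine-constrained low-rank projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hou, Tang, Toh and Wang showed that an affine-constrained nonconvex projection can be computed exactly from a convex dual problem near a regular feasible point. We study how much of this guarantee survives for arbitrary data, for the Frobenius projection onto real matrices of rank at most $r$. Let $m$ independent linear constraints act on a $p\times q$ block of the matrix, where $p\le q$. We prove that the ratio of the primal value to the dual value is bounded over all ranks, matrix sizes and feasible data if and only if the bilinear map induced by the constraints is uniformly open. This holds for almost every constraint operator when $m\le p$. When $m>p$, the ratio is unbounded for every operator once there are enough unconstrained rows and columns. If the constraints prescribe some but not all entries of an $n\times n$ matrix and $r<n$, the ratio is at most $3$ when no two of these entries share a row or column, and is unbounded otherwise. For a prescribed diagonal, the worst gap over all sizes has exact order $\min\{\delta^3/\tau,\tau^2\}$ at every rank. Here $\delta^2/2$ is the dual value and $\tau$ is the $r$-th singular value of the input shifted by an optimal multiplier.
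\end{abstract}

\noindent{\bf keywords:} Duality gap, Low-rank projection, Dual representability, Uniform openness

\section{Introduction}

This paper concerns the projection problem
\begin{equation}\label{P}
v(P):=\min_{X\in\R^{n\times n}}\Big\{\tfrac12\|X-Z\|^2\;\Big|\;\A X=b,\ \rank X\le r\Big\}.\tag{P}
\end{equation}
Here $\A:\R^{p\times q}\to\R^m$ is a surjective linear operator, $m\ge1$ and $p\le q\le n$, and $\A$ is applied to the leading $p\times q$ block of $X$. The case $p=q=n$ is allowed. We write
\[
\K:=\{X\mid \rank X\le r\},\qquad \E:=\{X\mid \A X=b\}.
\]
An \emph{instance} for $\A$ is a tuple $(n,r,Z,b)$ with $1\le r<n$ and $\K\cap\E\ne\emptyset$. The Lagrangian dual of \eqref{P} is
\begin{equation}\label{D}
v(D):=\max_{y\in\R^m}d(y),\qquad d(y):=\min_{X\in\K}L(X,y),\tag{D}
\end{equation}
where $L(X,y):=\frac12\|X-Z\|^2+\langle y,b-\A X\rangle$. It is an unconstrained concave maximization, and one evaluation of $d$ costs one singular value decomposition. Rectangular matrices are included, because appending zero rows or columns to $Z$ changes neither $v(P)$ nor $d$.

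\subsection{Duality ratio}

Hou, Tang, Toh and Wang \cite{HTTW} call a problem \emph{dual-representable} if both values are attained and equal. They prove this for all $Z$ near a feasible point at which $\K$ is prox-regular and a subdifferential sum rule holds \cite[Theorem~5]{HTTW}. They also observe that the dual can remain exact far outside this neighborhood. Their first experiment is \eqref{P} with a prescribed diagonal, and the dual solves it well.

Exactness for all data is too much to ask, since that model contains Max-Cut (Remark~\ref{rem:maxcut}). The natural global question is whether the dual is always correct up to a constant factor. We therefore define the \emph{duality ratio}
\[
\Gamma_{r,n}(\A):=\inf\{\gamma\ge1\mid v(P)\le\gamma\,v(D)\text{ for all instances of rank $r$ and size $n$}\},
\]
with $\inf\emptyset=\infty$, and we put $\Gamma(\A):=\sup_{r,n}\Gamma_{r,n}(\A)$.

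Earlier work on \eqref{D} mainly gives conditions for a zero gap. The convex envelope behind \eqref{D} was computed in \cite{LO,GRG}. Grussler, Rantzer and Giselsson \cite{GRG} show that the gap vanishes if $\sigma_r>\sigma_{r+1}$ for the optimally shifted input, and they describe the relaxed solution in the remaining case. Similar certificates exist for correlation and distance matrices \cite{ZW,QY}. Local exactness of semidefinite relaxations is studied in \cite{CAPT}. For linear objectives over matrices with fixed singular values, global exactness under a noncrossing condition is proved in \cite{CDRS}. When a gap is present, rank reduction \cite{Pataki} yields a matrix of possibly larger rank, while the estimates of \cite{AE} need separability and grow with $m$. For $r=1$ and $b=0$, the distance constants of operator theory \cite{DO} compare $\|Z\|^2-2v(D)$ with $\|Z\|^2-2v(P)$, which does not bound $v(P)/v(D)$. We know of no earlier description of the operators with $\Gamma(\A)<\infty$.

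\subsection{Contributions}

\begin{enumerate}
\item We show that $\Gamma(\A)$ is finite exactly when the bilinear map $(u,v)\mapsto\A(uv^\top)$ is uniformly open. If $\omega$ is its modulus of openness, then $\omega\le\Gamma(\A)\le1+16p\,\omega^2$ (Theorem~\ref{thm:char}).

\item We find the exact number of constraints that the dual can tolerate. If $m\le p$, then $\Gamma(\A)<\infty$ for all $\A$ in an open set of full measure. If $m>p$, then $\Gamma_{r,n}(\A)=\infty$ for every $\A$, provided $n\ge q+r$. For $r=1$ and $p=q=n\ge3$, where no row or column is free, $p+1$ constraints already give an infinite ratio on an open set of operators (Theorem~\ref{thm:threshold}).

\item For constraints on the diagonal, we prove $v(P)\le3v(D)$ and a gap of at most $7\min\{\delta^3/\tau,\tau^2\}$, with $\delta$ and $\tau$ as in the abstract (Theorem~\ref{thm:diag}). No regularity or proximity is assumed. For every $r$, $\delta$ and $\tau$, the second bound is attained up to an absolute constant at some size $n$. The factor $3$ cannot be replaced by $1.45$ (Theorem~\ref{thm:sharp}).

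\item If the constraints prescribe a nonempty proper subset of the entries, then at each fixed $r<n$ the ratio is either at most $3$ or infinite. The first case occurs exactly when the entries lie in distinct rows and columns (Theorem~\ref{thm:pattern}).
\end{enumerate}

Thus the test problem of \cite{HTTW} is extremal in two ways. It has the largest number of constraints compatible with $\Gamma(\A)<\infty$, and for $n\geq 2$ prescribing any one further entry destroys every constant-factor guarantee.

\subsection{Organization}

Section~\ref{sec:ratio} treats general operators. Section~\ref{sec:app} treats prescribed diagonals and prescribed entries. Section~\ref{sec:examples} constructs the matching examples, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

We use $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\Pi_\K(V)$ is the set of points of $\K$ nearest to $V$. The matrix $\A^*y$ is extended by zeros when needed. We write $[n]:=\{1,\dots,n\}$, $t_+:=\max\{t,0\}$, $e_i$ for the unit vectors, $e$ for the all-ones vector, and $\oplus$ for the block diagonal sum. All random variables take finitely many values.

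\section{Bounded duality ratio}\label{sec:ratio}

We first describe the dual solution. We then characterize the operators with a bounded ratio and count the constraints they can have.

\subsection{Properties of the dual solution}

A random matrix $X$ is \emph{admissible} if it takes values in $\K$ and $\A(\Ex X)=b$. For a solution $y$ of \eqref{D}, put
\[
V:=Z+\A^*y,\qquad \tau:=\sigma_r(V),\qquad \delta:=\sqrt{2v(D)}.
\]
The next proposition collects facts that are essentially contained in \cite{GRG,HTTW}.

\begin{proposition}\label{prop:dual}
The following statements hold for every instance.
\begin{enumerate}[label=\bf(\roman*)]
\item Every admissible $X$ satisfies $2v(D)\le\Ex\|X-Z\|^2$. The maximum in \eqref{D} is attained, and $v(D)$ is a continuous function of $b\in\R^m$.
\item A vector $y$ solves \eqref{D} if and only if some admissible $X$ takes its values in $\Pi_\K(Z+\A^*y)$. In that case $\delta^2=\Ex\|X-Z\|^2$, and
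\begin{equation}\label{eq:gap}
\|X'-Z\|^2-\delta^2=\|X'-V\|^2-\dist(V,\K)^2\qquad\forall\,X'\in\E.
\end{equation}
The number $\tau$ does not depend on the choice of the solution $y$.
\item Suppose $v(P)>v(D)$. Then $\tau>0$. Let $X_0$ be the part of the singular value decomposition of $V$ with singular values above $\tau$, let $j:=r-\rank X_0$, and let $k$ be the multiplicity of $\tau$. Then $1\le j<k$, and there are orthonormal singular pairs $(u_a,w_a)_{a\in[k]}$ of $V$ for $\tau$ and numbers $1\ge s_1\ge\dots\ge s_k\ge0$ with sum $j$ such that
\begin{equation}\label{eq:mean}
\bar X:=X_0+\tau\sum_{a=1}^k s_au_aw_a^\top\in\E,\qquad
\delta^2=\|\bar X-Z\|^2+\tau^2\sum_{a=1}^k s_a(1-s_a).
\end{equation}
Moreover,
\begin{equation}\label{eq:tail}
\sum_{a>j}s_a\le\sum_{a=1}^k s_a(1-s_a).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Every random $X\in\K$ satisfies $d(y)\le\Ex L(X,y)$, which gives the inequality. Since $\co\K=\R^{n\times n}$ and $\A$ is surjective, we can also choose $X$ with $\A(\Ex X)=b\pm e_i$. This gives $d(y)\le C-\|y\|_\infty$ for some $C$, so the finite concave function $d$ attains its maximum for every $b$. As a finite supremum of affine functions of $b$, the value $v(D)$ is continuous.

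(ii) The subdifferential of $-d$ at $y$ is $\co(\A\Pi_\K(Z+\A^*y)-b)$; see \cite[Proposition~2]{HTTW}. This proves the equivalence. Completing the square gives, for every $X'$,
\[
2L(X',y)-2d(y)=\|X'-V\|^2-\dist(V,\K)^2 .
\]
For $X'\in\E$ this is \eqref{eq:gap}, and averaging over $X'=X$ gives $\delta^2=\Ex\|X-Z\|^2$. Averaging the same identity at a second solution $y'$ shows that $X$ also takes its values in $\Pi_\K(Z+\A^*y')$. Both choices of $\tau$ therefore equal $\sigma_r(X)$.

(iii) If $\tau=0$ or $j=k$, then $\Pi_\K(V)$ is a single point, which is feasible by (ii), and there is no gap. Otherwise let the columns of $U,W\in\R^{n\times k}$ be singular pairs for $\tau$. By the Eckart--Young theorem,
\[
\Pi_\K(V)=\{X_0+\tau UQW^\top\mid Q\text{ is an orthogonal projector of rank }j\}.
\]
The matrix $X$ in (ii) thus comes from a random $Q$. Rotating $U$ and $W$ together, we may assume that $S:=\Ex Q=\Diag(s)$ with $s$ sorted. Then \eqref{eq:mean} follows from $\Ex\|Q-S\|^2=j-\sum s_a^2$. Finally, with $\mu:=\sum_{a>j}s_a=\sum_{a\le j}(1-s_a)$, we have $\sum s_a(1-s_a)\ge s_j\mu+(1-s_{j+1})\mu\ge\mu$.
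\end{proof}

The following lemma transfers examples from rank one to every rank.

\begin{lemma}[\bf Raising the rank]\label{lem:lift}
Let $(n,1,Z,b)$ be an instance. For large $M$, the instance $(n+r-1,\,r,\,Z\oplus MI_{r-1},\,b)$ has the same $\delta$ and $\tau$. Its primal value tends to the original one as $M\to\infty$. This remains true if the new diagonal entries are prescribed to equal $M$.
\end{lemma}

\begin{proof}
Take $X$ and $V$ from Proposition~\ref{prop:dual}(ii). For $M\ge\tau$, the matrix $X\oplus MI$ is admissible and is a nearest point to $V\oplus MI$. Hence $\delta$ and $\tau$ are unchanged. Appending $MI$ to a feasible matrix shows that the primal value does not increase. So the minimizers $X^M$ stay within a bounded distance of $Z\oplus MI$. In the corresponding block form, the Schur complement $X^M_{11}-X^M_{12}(X^M_{22})^{-1}X^M_{21}$ has rank at most one and equals $X^M_{11}+O(1/M)$. Every cluster point of $X^M_{11}$ is therefore feasible for the original instance, which gives the limit.
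\end{proof}

\subsection{Characterization by uniform openness}

Define $\beta:\R^p\times\R^q\to\R^m$ by $\beta(u,v):=\A(uv^\top)$.

\begin{definition}[\bf Uniform openness]
The modulus $\omega(\A)$ is the infimum of all $\omega$ with the following property: for all $u\in\R^p$, $v\in\R^q$ and $T\in\R^{p\times q}$, there are $g\in\R^p$ and $h\in\R^q$ such that
\begin{equation}\label{eq:open}
\beta(u+g,v+h)=\beta(u,v)+\A T,\qquad \|g\|^2+\|h\|^2\le2\omega\|T\|_* .
\end{equation}
We call $\beta$ uniformly open if $\omega(\A)<\infty$.
\end{definition}

Since $\beta$ is homogeneous of degree two, $\omega(\A)<\infty$ holds if and only if there are $C,\epsilon>0$ such that
\begin{equation}\label{eq:cover}
\beta(x+\zeta)=\beta(x)+w
\end{equation}
has a solution with $\|\zeta\|\le C$ for every $x\in\R^{p+q}$ and every $\|w\|\le\epsilon$. This is the usual notion of uniform openness; see, e.g., \cite{BBS}. A finite infimum in the definition is attained, by compactness. Taking $u=v=0$ and $T\neq0$ of least nuclear norm in its coset of $\ker\A$ shows that $\omega(\A)\ge1$.

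\begin{theorem}[\bf Bounded duality ratio]\label{thm:char}
For every surjective $\A$, every $r\ge1$ and every $n\ge q+r$,
\[
\omega(\A)\le\Gamma_{r,n}(\A)\le\Gamma(\A)\le1+16p\,\omega(\A)^2 .
\]
In particular, $\Gamma(\A)$ is finite if and only if $\beta$ is uniformly open.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\omega=\omega(\A)<\infty$, and consider an instance of any rank and size with a positive gap. In the notation of Proposition~\ref{prop:dual}(iii), put
\[
\nu:=\tau^2\sum_a s_a(1-s_a),\quad T:=\tau\sum_{a>j}s_au_aw_a^\top,\quad u:=\sqrt{\tau s_1}\,u_1,\quad v:=\sqrt{\tau s_1}\,w_1 .
\]
By \eqref{eq:tail}, $\|T\|^2\le\tau\|T\|_*\le\nu$. The leading $p\times q$ block $T'$ of $T$ therefore satisfies $\|T'\|_*\le\min\{\nu/\tau,\sqrt{p\nu}\}$. Apply \eqref{eq:open} to $T'$ and the leading coordinates of $u$ and $v$, and extend $g,h$ by zeros. The matrix
\[
\hat X:=\bar X-T-uv^\top+(u+g)(v+h)^\top
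\]
has rank at most $r$ and lies in $\E$. Furthermore,
\[
\|\hat X-\bar X\|\le\|T\|+\sqrt\tau(\|g\|+\|h\|)+\|g\|\|h\|
\le(1+2\sqrt\omega+\omega\sqrt p)\sqrt\nu\le4\omega\sqrt{p\nu}.
\]
The Cauchy--Schwarz inequality and \eqref{eq:mean} give $\|\hat X-Z\|^2\le(1+16p\omega^2)\delta^2$.

\emph{Lower bound.} Let $\gamma:=\Gamma_{r,n}(\A)<\infty$ and $N:=n-r+1>q$. By Lemma~\ref{lem:lift}, $\Gamma_{1,N}(\A)\le\gamma$. Let $\mathcal C$ be the range of $\beta$. We first prove \eqref{eq:open} with $\omega=\gamma$ under the additional assumption that $b:=\beta(u,v)+\A T\in\mathcal C$. We may assume $\theta:=\|T\|_*>0$.

Extend all vectors by zeros to $\R^N$, and put $Z:=(u+Me_N)(v+Me_N)^\top$. Since $b\in\mathcal C$, this gives an instance of rank one. Let $T=\sum\sigma_af_af_a'^\top$ be a singular value decomposition, and let $(\xi,\xi')$ take each of the values $\pm\sqrt\theta(f_a,f_a')$ with probability $\sigma_a/(2\theta)$. The random matrix $(u+\xi+Me_N)(v+\xi'+Me_N)^\top$ has mean $Z+T$, so it is admissible. It shows that $v(D)\le M^2\theta+O(1)$ as $M\to\infty$.

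Hence some feasible $X$ satisfies $\|X-Z\|^2\le2\gamma M^2\theta+O(1)$. Split off its last row and column:
\[
X=\begin{pmatrix}X_{11}&M(u+g_M)\\ M(v+h_M)^\top&c_M\end{pmatrix}.
\]
Then $\|g_M\|^2+\|h_M\|^2\le2\gamma\theta+o(1)$ and $c_M/M^2\to1$. As $X$ has rank one,
\[
X_{11}=(M^2/c_M)(u+g_M)(v+h_M)^\top .
\]
The leading coordinates of any cluster point of $(g_M,h_M)$ satisfy \eqref{eq:open}.

It remains to show that $\mathcal C=\R^m$. The case $u=v=0$ shows that bounded subsets of $\mathcal C$ are images of bounded sets, so $\mathcal C$ is closed. Let $b_1=\beta(u,v)$ and $b_2\in\mathcal C$. Apply what we have proved at $(tu,0)$, with a fixed $T$ such that $\A T=b_2$. We get $\beta(tu+g_t,h_t)=b_2$ with $g_t$ bounded. As $t\to\infty$,
\[
\beta(tu+g_t,\,h_t+v/t)=b_2+b_1+\beta(g_t,v)/t\longrightarrow b_1+b_2 .
\]
Thus $\mathcal C$ is closed under addition. It is also closed under scalar multiples and spans $\R^m$, so $\mathcal C=\R^m$.
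\end{proof}

\begin{example}[\bf Openness is not enough]
Let $\A X=(X_{11},X_{22}+X_{13})$. Then $\beta$ is an open map: one corrects the first value with $(u_1,v_1)$ and then the second with $(u_2,v_2)$. At $(0,te_3)$, however, reaching the value $(1,0)$ requires $g_1h_1=1$ and $g_2h_2+g_1(t+h_3)=0$. These equations have no bounded family of solutions as $t\to\infty$. Hence $\Gamma(\A)=\infty$.
\end{example}

\subsection{The number of constraints}

We now give a verifiable condition for uniform openness.

\begin{definition}[\bf Nondegenerate operator]
The operator $\A$ is nondegenerate if there are no nonzero $u\in\R^p$, $v\in\R^q$ and $y\in\R^m$ with
\begin{equation}\label{eq:nondeg}
\A(uv^\top)=0,\qquad(\A^*y)^\top u=0,\qquad(\A^*y)v=0 .
\end{equation}
\end{definition}

This is the constraint nondegeneracy used in \cite{HTTW}, imposed only for $b=0$ and only at $p\times q$ matrices of rank exactly one. It is the real form of nondegeneracy for a three-way array \cite{GKZ}. We need the following published result on quadratic maps.

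\begin{lemma}[{\cite[Lemma~20.8]{AS}}]\label{lem:AS}
Let $\mathcal N$ be a finite-dimensional real vector space, and let the components of $\psi:\mathcal N\to\R^c$ be quadratic forms. Suppose that for every nonzero $y\in\R^c$, the form $\langle y,\psi\rangle$ is negative definite on some subspace of dimension $c$. Then $\psi$ has a zero at which its derivative is surjective.
\end{lemma}

\begin{theorem}[\bf Threshold for the number of constraints]\label{thm:threshold}
Let $p\le q$.
\begin{enumerate}[label=\bf(\roman*)]
\item If $m\le p$ and $\A$ is nondegenerate, then $\Gamma(\A)<\infty$. The nondegenerate operators form an open set of full measure.
\item If $m>p$, then $\Gamma_{r,n}(\A)=\infty$ for every surjective $\A$, every $r\geq1$ and every $n\ge q+r$.
\item If $p=q=n\ge3$ and $m=n+1$, then $\Gamma_{1,n}(\A)=\infty$ on a nonempty open set of operators.
\end{enumerate}
\end{theorem}

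\begin{proof}
\emph{(i) Genericity.} Fix unit vectors $u,v,y$ and use them as first basis vectors. Then \eqref{eq:nondeg} says that $p+q+m-2$ entries of the array of $\A$ vanish. The triples of unit vectors form a compact manifold of dimension $p+q+m-3$. So the degenerate operators form a closed set, which is the image of a manifold of dimension $pqm-1$ and has measure zero.

\emph{Reduction to large base points.} We claim that there are $R,\epsilon>0$ such that \eqref{eq:cover} has a solution with $\|\zeta\|\le1$ whenever $\|x\|\ge R$ and $\|w\|\le\epsilon$. Granting this, apply it at a point $(u,0)$ of norm $R$. By homogeneity, every bounded subset of $\R^m$ then lies in the image of a bounded set. So \eqref{eq:cover} also has uniformly bounded solutions for $\|x\|<R$, and Theorem~\ref{thm:char} gives (i).

\emph{A limiting system.} Suppose the claim fails. Then there are sequences with $\|x_t\|\to\infty$ and $w_t\to0$ for which \eqref{eq:cover} has no solution with $\|\zeta\|\le1$. Pass to a subsequence along which each singular value of $D\beta(x_t)$ converges in $[0,\infty]$. Replace $(x_t,w_t)$ by $(\gamma_tx_t,\gamma_t^2w_t)$, where $\gamma_t\to\infty$ slowly enough. Then $w_t\to0$ still holds, there is no solution with $\|\zeta\|\le\gamma_t$, and every singular value tends to $0$ or to $\infty$. Write a singular value decomposition
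\[
D\beta(x_t)=\sum_{i=1}^m\lambda_i^t\,y_i^t(z_i^t)^\top,\qquad
\lambda_i^t\to0\ \ (i\le c),\qquad\lambda_i^t\to\infty\ \ (i>c).
\]
We may assume that $y_i^t\to y_i$, $z_i^t\to z_i$ and $x_t/\|x_t\|\to(u_0,v_0)$. Since $\beta(x+\zeta)=\beta(x)+D\beta(x)\zeta+\beta(\zeta)$, equation \eqref{eq:cover} reads
\begin{equation}\label{eq:system}
\begin{aligned}
\lambda_i^t\langle z_i^t,\zeta\rangle+\langle y_i^t,\beta(\zeta)-w_t\rangle&=0&&(i\le c),\\
\langle z_i^t,\zeta\rangle+(\lambda_i^t)^{-1}\langle y_i^t,\beta(\zeta)-w_t\rangle&=0&&(i>c).
\end{aligned}
\end{equation}
The coefficients of this polynomial system converge to those of
\begin{equation}\label{eq:limit}
\langle y_i,\beta(\zeta)\rangle=0\quad(i\le c),\qquad\langle z_i,\zeta\rangle=0\quad(i>c).
\end{equation}
It suffices to find a solution of \eqref{eq:limit} with surjective derivative. The implicit function theorem then gives bounded solutions of \eqref{eq:system} for large $t$, which is a contradiction. If $c=0$, take $\zeta=0$.

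\emph{The index condition.} Let $c\ge1$ and $\mathcal N:=\{z_i\mid i>c\}^\perp$, a subspace of codimension $m-c$. The map $J:=D\beta(u_0,v_0)$ is the limit of $D\beta(x_t)/\|x_t\|$, so it is a linear combination of the $y_iz_i^\top$ with $i>c$. Fix a nonzero $y\in\operatorname{span}\{y_1,\dots,y_c\}$ and put $Y:=\A^*y$. Then $J$ vanishes on $\mathcal N$ and $J^\top y=0$. The latter means $Yv_0=0$ and $Y^\top u_0=0$.

Suppose $u_0\ne0$. The subspace
\[
\mathcal N_y:=\mathcal N\cap\{(Yh,h)\mid h\in\R^q\}
\]
has dimension at least $q-(m-c)\ge c$, and on it $\langle y,\beta(Yh,h)\rangle=\|Yh\|^2$. If this value is zero, then $(0,h)\in\mathcal N$, so $\beta(u_0,h)=J(0,h)=0$. The triple $(u_0,h,y)$ then satisfies \eqref{eq:nondeg}, which forces $h=0$. Thus $\langle y,\beta\rangle$ is positive definite on $\mathcal N_y$. If $u_0=0$, then $v_0\neq0$, and the same argument applies to $\{(g,Y^\top g)\mid g\in\R^p\}$ because $p\ge m$.

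Replacing $y$ by $-y$, we see that Lemma~\ref{lem:AS} applies to $\psi=(\langle y_i,\beta\rangle)_{i\le c}$ on $\mathcal N$. The remaining equations of \eqref{eq:limit} are linear and independent, with kernel $\mathcal N$. The zero given by the lemma is therefore the required solution.

\emph{(ii)} Choose $v$ for which $\beta(\cdot,v):\R^p\to\R^m$ has maximal rank. Since $p<m$, some unit vector $w$ is orthogonal to its range. For $v'$ near $v$ the rank is the same, so the range varies continuously and does not contain $w$. Hence the image of a small neighborhood of $(0,v)$ contains no nonzero multiple of $w$, although $\beta(0,v)=0$. So $\omega(\A)=\infty$, and Theorem~\ref{thm:char} applies.

\emph{(iii)} Define $\A$ by
\begin{gather*}
\A_1X=X_{11}+X_{23},\qquad \A_iX=X_{1i}-X_{i1}\quad(i=2,3),\\
\A_iX=X_{1i}-X_{i1}+X_{2i}\quad(4\le i\le n),\qquad \A_{n+1}X=X_{22}+\dots+X_{nn}.
\end{gather*}
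Both $X^0:=e_1e_1^\top$ and $X^1:=e_2e_3^\top$ are mapped to $e_1$. The tangent space of $\K$ at $X^1$ contains $e_1e_3^\top$ and all $e_2e_l^\top$, and their images span $\R^{n+1}$. By the implicit function theorem, every $b$ in a fixed neighborhood of $e_1$ is feasible for every $\A'$ near $\A$.

Near $X^0$, the points of $\K$ have the form $\left(\begin{smallmatrix}a&h^\top\\ g&gh^\top/a\end{smallmatrix}\right)$. The first $n$ equations of $\A X=e_1$ give $h=g+O(\|g\|\|h\|)$ and $a=1+O(\|g\|\|h\|)$. So there is $\rho>0$ such that $\A_{n+1}X=\langle g,h\rangle/a>0$ at every such point with $0<\|X-X^0\|\le\rho$.

For $\A'$ near $\A$, let $Z$ minimize $\A'_{n+1}$ over the compact set
\[
\{X\in\K\mid\|X-X^0\|\le\rho,\ \A'_iX=\A'_iX^0\ (i\le n)\}.
\]
By the previous paragraph, $Z\to X^0$ as $\A'\to\A$. For $\A'$ close enough to $\A$ and small $\epsilon>0$, the vector $b=\A'Z-\epsilon e_{n+1}$ is thus feasible, and $\|Z-X^0\|\le\rho/2$. No feasible point lies within distance $\rho$ of $X^0$, so $v(P)\ge\rho^2/8$. On the other hand, $v(D)$ is continuous in $b$ and vanishes at $\epsilon=0$. Hence $\Gamma_{1,n}(\A')=\infty$.
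\end{proof}

\begin{remark}[\bf Regular right-hand sides do not help]
Suppose $\A(\K)$ has an interior point. Then the polynomial map $(F,G)\mapsto\A(FG^\top)$ on pairs of $n\times r$ matrices is a submersion on a dense set. By Sard's theorem, the feasible $b$ for which $\E$ is transversal to every manifold of fixed rank are dense in $\A(\K)$. Since $v(P)$ is lower semicontinuous in $b$ and $v(D)$ is continuous, restricting to these $b$ does not change $\Gamma_{r,n}(\A)$.
\end{remark}

\section{Applications}\label{sec:app}

The upper bound in Theorem~\ref{thm:char} grows with $p$. In this section we remove that dependence for constraints on individual entries.

\subsection{Prescribed diagonal}

\begin{theorem}[\bf Gap for diagonal constraints]\label{thm:diag}
Suppose that $\A X$ depends only on the diagonal of $X$. Then every instance has zero gap if $\tau=0$, and otherwise satisfies
\[
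v(P)-v(D)\le\min\Big\{\delta^2,\ \frac{\sqrt2\,\delta^3}{\tau},\ 7\tau^2\Big\}.
\]
In particular, $v(P)\le3v(D)$.
\end{theorem}

We assume a positive gap and use the notation of Proposition~\ref{prop:dual}(iii). Any matrix in $\K$ with the same diagonal as $\bar X$ is feasible, and we build such matrices in two ways.

Let $Z'$ be $Z$ with its diagonal replaced by that of $\bar X$, and put $\alpha_a:=u_a^\top(Z'-\bar X)w_a/\tau$. Bessel's inequality and \eqref{eq:mean} give
\begin{equation}\label{eq:budget}
\sum_{a=1}^k\big(s_a(1-s_a)+\alpha_a^2\big)\le\delta^2/\tau^2 .
\end{equation}
The first construction repairs each diagonal entry by solving a quadratic equation whose roots have opposite signs. This device is familiar from the rank-one decompositions of Sturm and Zhang \cite{SZ}.

\begin{lemma}[\bf Independent rounding]\label{lem:round}
For every $I\subset[k]$ with $|I|=j$,
\[
v(P)-v(D)\le\tau^2\sum_{a\notin I}s_a(s_a+\alpha_a).
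\]
\end{lemma}

\begin{proof}
Put $T:=\tau\sum_{a\notin I}s_au_aw_a^\top$ and $\mu:=\sum_{a\notin I}s_a=\sum_{a\in I}(1-s_a)$. We have $\mu>0$, since otherwise $\bar X\in\K$ and there is no gap. Write $B:=\bar X-T=X_0+FG^\top$, where $F$ and $G$ have columns $\sqrt{\tau s_a}\,u_a$ and $\sqrt{\tau s_a}\,w_a$ for $a\in I$. Let $T_{ii}=\varepsilon_it_i$ with $\varepsilon_i=\pm1$ and $t_i\ge0$. Then $\sum_it_i\le\|T\|_*=\tau\mu$.

Independently for each $i\in[n]$, choose $a=a(i)\in I$ with probability $\pi_a:=(1-s_a)/\mu$. The equation
\[
\xi^2+(F_{ia}+\varepsilon_iG_{ia})\,\xi=t_i
\]
has a nonnegative and a nonpositive root. Given $a(i)$, choose a root $\xi_i$ at random with mean zero. The equation shows that its conditional second moment is $t_i$. Add $\xi_i$ to $F_{ia}$ and $\varepsilon_i\xi_i$ to $G_{ia}$, and call the resulting factors $\hat F$ and $\hat G$. This changes $(FG^\top)_{ii}$ by exactly $T_{ii}$. So $\hat X:=X_0+\hat F\hat G^\top$ lies in $\K$ and has the diagonal of $\bar X$.

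For $i\ne l$,
\[
\hat X_{il}-B_{il}=\xi_iG_{l,a(i)}+\varepsilon_l\xi_lF_{i,a(l)}+\varepsilon_l\xi_i\xi_l\mathbf 1_{\{a(i)=a(l)\}} .
\]
The three terms are centered and uncorrelated. Summing their variances over $i\neq l$ gives at most
\[
2\tau\mu\sum_{a\in I}\pi_a\tau s_a+\tau^2\mu^2\sum_{a\in I}\pi_a^2=\tau^2\sum_{a\in I}(1-s_a^2).
\]
The diagonal of $\hat X-Z'$ vanishes, and $\langle T,\bar X\rangle=\|T\|^2=\tau^2\sum_{a\notin I}s_a^2$. Hence
\begin{align*}
\Ex\|\hat X-Z'\|^2&\le\|B-Z'\|^2+\tau^2\sum_{a\in I}(1-s_a^2)\\
&=\|\bar X-Z'\|^2+2\langle T,Z'\rangle+\tau^2\sum_{a=1}^ks_a(1-s_a).
\end{align*}
Adding $\|Z-Z'\|^2$ to both sides gives $\Ex\|\hat X-Z\|^2\le\delta^2+2\langle T,Z'\rangle$. Finally, $\langle T,Z'\rangle=\tau^2\sum_{a\notin I}s_a(s_a+\alpha_a)$.
\end{proof}

The second construction starts from a point of $\Pi_\K(V)$ whose diagonal is nearly correct. We find it by averaging second-order optimality conditions, in the spirit of \cite{MMMO}.

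\begin{lemma}[\bf Rounding to a projector]\label{lem:proj}
Let $f_1,\dots,f_N\in\R^k$ satisfy $\sum_if_if_i^\top=I$. Let $0\preceq S\preceq I$ have integer trace $j$ with $1\le j<k$, and put $\ell_i:=f_i^\top Sf_i$. Then some orthogonal projector $Q$ of rank $j$ satisfies
\[
\eta^2:=\sum_i\big(\|Qf_i\|-\sqrt{\ell_i}\big)^2\le2j-2\sqrt{j(j-1)} .
\]
\end{lemma}

\begin{proof}
We have $\eta^2=2j-2\phi$, where $\phi:=\sum_i\sqrt{\ell_i}\,\|Qf_i\|$. Let $Q$ maximize $\phi$. We must show $\phi^2\ge j(j-1)$, so we may assume $j\ge2$. From now on, sums run over the $i$ with $\ell_i>0$.

For unit vectors $x\in\operatorname{range}Q$ and $z\in\ker Q$, let $Q_t$ be the projector obtained by replacing $x$ with $x\cos t+z\sin t$. Then
\begin{equation}\label{eq:rot}
\|Q_tf_i\|^2=\|Qf_i\|^2-\langle x,f_i\rangle^2+\big(\langle x,f_i\rangle\cos t+\langle z,f_i\rangle\sin t\big)^2 .
\end{equation}
If $Qf_i=0$ for some $i$, take $z=f_i/\|f_i\|$. Then $\phi(Q_t)+\phi(Q_{-t})-2\phi(Q)\ge c|t|-O(t^2)$ with $c>0$, which contradicts maximality. So we may define
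\[
c_i:=\sqrt{\ell_i}/\|Qf_i\|,\qquad H:=\sum_ic_if_if_i^\top,
\]
and $\langle H,Q\rangle=\phi$. By \eqref{eq:rot}, the first- and second-order conditions at $t=0$ are
\begin{equation}\label{eq:second}
x^\top Hz=0,\qquad z^\top Hz-x^\top Hx\le\sum_ic_i\langle z,f_i\rangle^2\frac{\langle x,f_i\rangle^2}{\|Qf_i\|^2}.
\end{equation}
Thus $H$ commutes with $Q$. Let $\lambda_1,\dots,\lambda_j$ be its eigenvalues on the range of $Q$, so that $\sum_a\lambda_a=\phi$. Let $\lambda$ be its largest eigenvalue on $\ker Q$, with eigenvector $z$. As $x$ runs through an eigenbasis of the range of $Q$, the right-hand sides of the inequality in \eqref{eq:second} are nonnegative and sum to $\lambda$. Therefore
\[
\sum_a(\lambda-\lambda_a)_+\le\lambda,\qquad\text{and in particular}\qquad\lambda\le\phi/(j-1).
\]
Since $0\preceq S\preceq I$ has trace $j$,
\[
\langle H,S\rangle\le j\lambda+\sum_a(\lambda_a-\lambda)_+=\phi+\sum_a(\lambda-\lambda_a)_+\le\frac{j}{j-1}\,\phi .
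\]
The Cauchy--Schwarz inequality now gives
\[
j^2=\Big(\sum_i\ell_i\Big)^2\le\Big(\sum_ic_i\ell_i\Big)\Big(\sum_i\ell_i/c_i\Big)=\langle H,S\rangle\,\phi\le\frac{j}{j-1}\,\phi^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diag}]
\emph{The bound $\delta^2$.} Put $\kappa_a:=s_a(s_a+\alpha_a)$, and let $I$ index the $j$ largest $\kappa_a$. Since $s\in[0,1]^k$ has sum $j$, we have $\sum_{a\notin I}\kappa_a\le\sum_a(1-s_a)\kappa_a$. For $s\in[0,1]$ and $\alpha\in\R$,
\[
s(1-s)+\alpha^2-s(1-s)(s+\alpha)=\Big(\alpha-\frac{s(1-s)}2\Big)^2+s(1-s)^2\Big(1-\frac s4\Big)\ge0 .
\]
So Lemma~\ref{lem:round} and \eqref{eq:budget} bound the gap by $\delta^2$.

\emph{The bound $\sqrt2\,\delta^3/\tau$.} Take $I=[j]$ and $\mu=\sum_{a>j}s_a$. By \eqref{eq:tail} and \eqref{eq:budget}, $\mu+\sum_a\alpha_a^2\le\delta^2/\tau^2$. For $a>j$ we have $s_a^2\le\mu$, so $|s_a+\alpha_a|\le\sqrt2\,\delta/\tau$. Lemma~\ref{lem:round} bounds the gap by $\tau^2\mu\cdot\sqrt2\,\delta/\tau\le\sqrt2\,\delta^3/\tau$.

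\emph{The bound $7\tau^2$.} Let $U_i,W_i\in\R^k$ be the rows of $U=(u_1,\dots,u_k)$ and $W=(w_1,\dots,w_k)$. The $2n$ vectors $f_i^\pm:=(U_i\pm W_i)/2$ satisfy the hypothesis of Lemma~\ref{lem:proj}. Apply it with $S=\Diag(s)$, and write $Q=OO^\top$, where $O\in\R^{k\times j}$ has orthonormal columns.

Let $\hat f_i^\pm\in\R^j$ have squared length $(f_i^\pm)^\top Sf_i^\pm$ and the direction of $O^\top f_i^\pm$; any direction will do if that vector is zero. Let $\hat F$ and $\hat G$ have rows $\hat f_i^++\hat f_i^-$ and $\hat f_i^+-\hat f_i^-$. Then
\[
(\hat F\hat G^\top)_{ii}=\|\hat f_i^+\|^2-\|\hat f_i^-\|^2=U_i^\top SW_i,
\]
so $\hat X:=X_0+\tau\hat F\hat G^\top$ is feasible. The differences $\Delta:=\hat F-UO$ and $\Delta':=\hat G-WO$ satisfy $\|\Delta\|^2+\|\Delta'\|^2=2\eta^2$.

Put $X_Q:=X_0+\tau UQW^\top\in\Pi_\K(V)$ and $R:=V-X_Q$. Then $\|R\|_2\le\tau$, $RWO=0$, $R^\top UO=0$, and
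\[
\hat X-X_Q=\tau\big(\Delta(WO)^\top+UO\Delta'^\top+\Delta\Delta'^\top\big).
\]
By \eqref{eq:gap},
\[
2\big(v(P)-v(D)\big)\le\|\hat X-X_Q\|^2-2\tau\langle\Delta\Delta'^\top,R\rangle\le\|\hat X-X_Q\|^2+2\tau^2\eta^2 .
\]
If $j\ge2$, then $\eta^2\le4-2\sqrt2$ and $\|\hat X-X_Q\|\le\tau(2\eta+\eta^2)$, so the right-hand side is less than $14\tau^2$. If $j=1$, then $\eta^2\le2$ and $\|\hat F\|^2+\|\hat G\|^2=2$. Hence $\|\hat X-X_Q\|\le2\tau$, and the right-hand side is at most $8\tau^2$.
\end{proof}

\subsection{Prescribed entries}

For $\Omega\subset[n]\times[n]$, let $\A_\Omega X:=(X_{il})_{(i,l)\in\Omega}$. We call $\Omega$ a \emph{matching} if no two of its entries share a row or a column. The next result needs no free rows or columns.

\begin{theorem}[\bf Dichotomy for entry patterns]\label{thm:pattern}
Let $1\le r<n$ and $\emptyset\ne\Omega\subsetneq[n]\times[n]$. If $\Omega$ is a matching, then $\Gamma_{r,n}(\A_\Omega)\le3$. Otherwise $\Gamma_{r,n}(\A_\Omega)=\infty$.
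\end{theorem}

\begin{proof}
Permuting rows and columns moves a matching onto the diagonal, so the first claim follows from Theorem~\ref{thm:diag}.

Otherwise, after permuting and transposing, we have $(1,1),(1,2)\in\Omega$. We can also arrange $(2,2)\notin\Omega$. This is clear if column $1$ or $2$ has a free entry. If not, take any $(i,l)\notin\Omega$ and $i'\ne i$. Then $(i',1),(i,1)\in\Omega$, which is the transposed configuration.

For $\epsilon>0$, put $Z:=\Diag(\epsilon,1)\oplus MI_{r-1}\oplus0$ and $b:=\A_\Omega Z$. Setting the free entry $(2,2)$ to zero gives a feasible matrix. With $x=(\pm\sqrt\epsilon,1)$ and a uniform random sign, the matrix $xx^\top\oplus MI_{r-1}\oplus0$ has mean $Z$. Hence $v(D)\le\epsilon$.

To bound $v(P)$ from below, keep only the leading block of order $r+1$ and the constraints $X_{11}=\epsilon$, $X_{12}=0$. For a $2\times2$ matrix of rank one, these constraints force $X_{22}=0$, at cost $1/2$. By Lemma~\ref{lem:lift}, $\liminf_{M\to\infty}v(P)\ge1/2$. So $\Gamma_{r,n}(\A_\Omega)\ge1/(2\epsilon)$ for every $\epsilon>0$.
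\end{proof}

\section{Worst-case examples}\label{sec:examples}

We now show that Theorem~\ref{thm:diag} has the correct order for all values of its parameters.

\begin{theorem}[\bf Sharpness]\label{thm:sharp}
Let $r\ge1$, and consider instances of rank $r$ and arbitrary size in which the whole diagonal is prescribed.
\begin{enumerate}[label=\bf(\roman*)]
\item For all $\delta,\tau>0$, some instance with these parameters satisfies
\[
v(P)-v(D)\ge\tfrac1{42}\min\{\delta^3/\tau,\ \tau^2\}.
\]
\item Some instance satisfies $v(P)>1.45\,v(D)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lift}, it suffices to prove strict inequalities for $r=1$. By scaling, it suffices in (i) to realize every value of $\delta/\tau$.

We use one elementary estimate. If $X$ has rank one and $X_{ii}=X_{ll}=1$, then $X_{il}=\varepsilon\exp(a)$ and $X_{li}=\varepsilon\exp(-a)$ for some sign $\varepsilon$ and some $a\in\R$. With $w:=2\cosh a$, every $z\in\R$ satisfies
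\begin{equation}\label{eq:pair}
(X_{il}-z)^2+(X_{li}-z)^2-2(\varepsilon-z)^2=(w-2)(w+2-2\varepsilon z)\ge(w-2)(4-2|z|).
\end{equation}

\emph{(i) The case $\delta\le\tau$.} Let $M\ge1$ and $t:=\max\{2,M\}$. Index rows and columns by $0,1,2,3$, and put
\[
Z:=(M^2)\oplus\big((1+t)I_3-t\,ee^\top\big),\qquad b:=(M^2,1,1,1).
\]
The feasible matrices are $X_{il}=\varepsilon_i\varepsilon_l\sqrt{b_ib_l}\exp(a_i-a_l)$ with $a_0=0$. Compare $\|X-Z\|^2$ with its value at $a=0$, and put $c_i:=\cosh2a_i-1$. Row and column $0$ contribute an excess of $2M^2\sum c_i$. By convexity, $2\cosh(a_i-a_l)-2\le c_i+c_l$. So by \eqref{eq:pair}, the other entries contribute an excess of at least $-(4t-8)\sum c_i$. As $2M^2\ge4t-8$, the choice $a=0$ is optimal. The minimum of $\varepsilon_1\varepsilon_2+\varepsilon_1\varepsilon_3+\varepsilon_2\varepsilon_3$ is $-1$, and therefore
\[
2v(P)=6M^2+6+6t^2-4t .
\]

For the dual, put $\tau:=M^2+3$ and $V:=(\tau)\oplus(\tau I_3-t\,ee^\top)$. Then $V-Z$ is diagonal, and $\|V\|_2=\tau$ because $3t\le2\tau$. Let $x:=(M,\xi)$, where $\xi$ is uniform on the six vectors $\sqrt{3/2}\,(e_i-e_l)\in\R^3$, $i\neq l$. Then $Vx=\tau x$ and $\|x\|^2=\tau$, so $xx^\top\in\Pi_\K(V)$. The matrix $xx^\top$ is admissible. Proposition~\ref{prop:dual}(ii) gives
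\[
\delta^2=\Ex\|xx^\top-Z\|^2=6M^2+6+6t^2-6t,\qquad v(P)-v(D)=t .
\]
The ratio $\delta/\tau$ is continuous in $M$, exceeds $1$ at $M=1$, and tends to $0$. So it takes every value in $(0,1]$. If $M\ge2$, then $\delta^2\le12M^2$ and $t\tau/\delta^3\ge12^{-3/2}>1/42$. If $M\le2$, then $\delta^2=6\tau$ and $\tau\le7$, so $t\tau/\delta^3>1/20$.

\emph{The case $\delta\ge\tau$.} Let
\[
C:=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix},\qquad
Z:=C\oplus\gamma_1C\oplus\dots\oplus\gamma_NC,\qquad b:=0,
\]
with $\gamma_i\in[0,1]$. The matrix $C$ attains the distance constant $\sqrt{3/2}$ of the $3\times3$ diagonal algebra, found in \cite{DO}. Its singular values are $\sqrt3,\sqrt3,0$. The two terms in a singular value decomposition of the first block lie in $\Pi_\K(Z)$, and their average has zero diagonal. So $y=0$ is optimal, $\tau^2=3$, and $\delta^2=\|Z\|^2-3=3+6\sum\gamma_i^2$. This realizes every $\delta/\tau\ge1$.

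A matrix $uv^\top$ is feasible exactly when $u$ and $v$ have disjoint supports. Each submatrix $Z_{I,I^c}$ is, up to zero rows and columns, a direct sum of $1\times2$ and $2\times1$ blocks with entries of modulus at most one. Hence
\[
2v(P)=\|Z\|^2-\max_I\|Z_{I,I^c}\|_2^2=\|Z\|^2-2 .
\]
The gap is $1/2=\tau^2/6$.

\emph{(ii)} For $n\ge3$, put $\theta_i:=2\pi i/n$, $Z_{il}:=\sqrt2\cos(\theta_i-\theta_l)$ and $b:=e$. Then $\|Z\|^2=n^2$. Let $x$ equal $(\sqrt2\cos\theta_i)_i$ or $(\sqrt2\sin\theta_i)_i$ with equal probability. The matrix $xx^\top$ is admissible and gives $v(D)\le(1-1/\sqrt2)n^2$.

By \eqref{eq:pair}, some primal minimizer has the form $\varepsilon\varepsilon^\top$ with $\varepsilon\in\{\pm1\}^n$. Moreover,
\[
\varepsilon^\top Z\varepsilon\le\sqrt2\,\max_\varphi\Big(\sum_i|\cos(\theta_i-\varphi)|\Big)^2=\Big(\frac{4\sqrt2}{\pi^2}+o(1)\Big)n^2 .
\]
Since $v(P)=n^2-\varepsilon^\top Z\varepsilon$, we obtain
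\[
\liminf_{n\to\infty}\frac{v(P)}{v(D)}\ge\frac{1-4\sqrt2/\pi^2}{1-1/\sqrt2}>1.457 .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:maxcut}
Take $r=1$ and $b=e$, and let $-Z$ be the adjacency matrix of a graph. By \eqref{eq:pair}, problem \eqref{P} reduces to maximizing $\varepsilon^\top Z\varepsilon$ over sign vectors, which is Max-Cut. So computing $v(P)$ is NP-hard in a setting where \eqref{D} gives it within a factor of $3$.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

For low-rank projection, the local exactness theorem of \cite{HTTW} has a constant-factor counterpart for all ranks, sizes and feasible data exactly when the bilinear constraint map is uniformly open. For generic constraints on a $p\times q$ block, this means $m\le\min\{p,q\}$. For a proper set of prescribed entries, it means that the entries form a matching. For a prescribed diagonal, the relative gap is $O(\min\{\delta/\tau,\tau^2/\delta^2\})$, and this order is attained. The dual can therefore lose a constant factor on that model only when $\delta$ and $\tau$ are comparable.

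Two quantitative questions remain open. The best constant for diagonal constraints lies between $1.457$ and $3$, and we have not determined it. Theorem~\ref{thm:threshold}(i) uses compactness and gives no explicit bound on $\Gamma(\A)$, for instance for a Gaussian operator.

\end{document}
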